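\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\pn}{\stackrel{\mathbb P}{\longrightarrow}}

\begin{document}

\title{\bf A short proof for the bootstrap test of equivalence of regression curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

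\begin{abstract}
Dette, M\"ollenhoff, Volgushev and Bretz introduced a constrained bootstrap test of the hypothesis that the maximal deviation between two parametric regression curves is at least a given threshold. We give a short, self-contained proof of their theorem on its level and consistency, for smooth identifiable models with a fixed finite design and an interior true parameter. The proof is finite dimensional. It uses no conditional limit theorem, no functional delta method and no rate for the constrained estimator. The test has pointwise asymptotic level at most $\alpha$ whenever the $\alpha$-quantile of the limit law is negative; the continuity assumption of the original theorem turns out to be redundant. The level is exact on the boundary of the hypothesis if there is one extremal point, $\alpha<1/2$, and the limiting variance is positive. The last condition is tacit in the original work, and an example shows that it cannot be omitted. The same proof covers the test based on the $L^2$-distance, where exactness again requires $\alpha<1/2$ and a positive variance.
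\end{abstract}

\parindent 0cm
\parskip 4pt

\section{Introduction}\label{sec1}

In dose finding and related studies one often wants to show that two groups respond so similarly that their data may be pooled. \citet{dette2018} treat this as a test of $H_0: d\ge\eps$ against $H_1: d<\eps$, where $d$ is a distance between two parametric regression curves. They reject for small values of the estimated distance and obtain the critical value from a parametric bootstrap whose parameter is forced into the null hypothesis. The method has been adapted to models with shared parameters and to the $L^1$-distance [see \citet{moellenhoff2019} and \citet{bastianL1}].

The main theorem of \citet{dette2018}, Theorem 4.2 in the numbering of their preprint, concerns the maximal deviation. This distance is not differentiable, so the bootstrap cannot in general be expected to reproduce the limit law [see \citet{fang2019}]. Their key observation is that the bootstrap statistic can still be bounded from above, which is the direction needed for the level. Their proof follows the technique of \citet{raghavachari1973}. It tracks the extremal sets of the true, the constrained and the resampled curves through shrinking neighbourhoods. It also uses conditional weak convergence and equicontinuity of the bootstrap process, and a theorem of \citet{tsirelson1976} on Gaussian suprema.

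The shortest arguments known to us are those of \citet{bastianMult} for multinomial distributions and of \citet{dette2024} for dose response curves. They start from the directional Hadamard differentiability of the supremum norm [see \citet{carcamo2020}]. The constrained and the resampled distance are both expanded at the true parameter, the expansions are subtracted, and the subadditivity of the derivative gives the upper bound. This route needs a $\sqrt n$-rate for the constrained estimator and a conditional limit theorem for the bootstrap, and both papers refer to \citet{dette2018} for parts of the argument.

In this paper we show that none of this machinery is required. The bootstrap quantile is a deterministic function of the parameters from which one resamples, so it is enough to study it along deterministic sequences. Along such a sequence, the data and the bootstrap data are two instances of one least squares problem for the finitely many cell means. The upper bound follows by evaluating two curves at a point where one of them attains its maximum. This compares the resampled parameter directly with the parameter that generated it, which therefore only has to be consistent. Finally, the necessary regularity of the limit law follows from homogeneity.

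The individual devices are classical. The use of deterministic sequences goes back to \citet{beran1984}, and the least squares argument is of the kind found in \citet{jennrich1969}. The inequality for maxima is in essence due to \citet{danskin1966} and \citet{clarke1975}; a version for the supremum norm is Corollary 2.1 of \citet{carcamo2020}. Our contribution is to combine them into a complete short proof. We prove each device in the form needed, and import only textbook facts such as the central limit theorem and Slutsky's lemma.

Section \ref{sec2} describes the model and the test. Sections \ref{sec3} and \ref{sec4} state the results for the $L^2$-distance and the maximal deviation. Section \ref{sec5} shows that the statements on the exact level fail without a positive limiting variance. The assumptions and the proofs of all theorems are given in an appendix, Section \ref{sec6}.

\section{The model and the constrained bootstrap}\label{sec2}

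For the groups $\ell=1,2$ we observe
\begin{equation}\label{model}
Y_{\ell,i,j}=m_\ell(x_{\ell,i},\beta_\ell)+\eta_{\ell,i,j},\qquad j=1,\dots,n_{\ell,i},\quad i=1,\dots,k_\ell .
\end{equation}
The design points lie in a compact set $\Xc$, and the errors are centered with variance $\sigma_\ell^2$. We put $n_\ell=\sum_i n_{\ell,i}$, $n=n_1+n_2$ and $\sigma=(\sigma_1,\sigma_2)$. The parameter $\beta=(\beta_1,\beta_2)$ belongs to $B=B_1\times B_2$, where $B_\ell\subset\mathbb R^{p_\ell}$. Limits are taken along a sequence of designs with $n\to\infty$ and
\begin{equation}\label{design}
n_{\ell,i}/n_\ell\to\zeta_{\ell,i}>0,\qquad n/n_\ell\to\lambda_\ell\in(1,\infty).
\end{equation}
For $b=(b_1,b_2)\in B$ let $\Delta(x,b)=m_1(x,b_1)-m_2(x,b_2)$ and
\[
d_2(b)=\int_\Xc\Delta^2(x,b)\,dx,\qquad d_\infty(b)=\max_{x\in\Xc}|\Delta(x,b)| .
\]
With $d$ denoting either distance and $\eps>0$, the hypotheses are
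\begin{equation}\label{hyp}
H_0: d(\beta)\ge\eps\qquad\text{versus}\qquad H_1: d(\beta)<\eps .
\end{equation}
The $\alpha$-quantile of a distribution function $F$ is $\inf\{t:F(t)\ge\alpha\}$.

\begin{algorithm}[\citealp{dette2018}]\label{alg}\mbox{}
\begin{itemize}
\item[(1)] Let $S_\ell(b_\ell)=n_\ell^{-1}\sum_{i,j}(Y_{\ell,i,j}-m_\ell(x_{\ell,i},b_\ell))^2$, and let $\hat\beta$ minimize $S_1+S_2$ over $B$. Put $\hat\sigma_\ell^2=S_\ell(\hat\beta_\ell)$ and $\hat d=d(\hat\beta)$.
\item[(2)] If $\hat d\ge\eps$, put $\bar\beta=\hat\beta$. Otherwise put $\bar\beta=\tilde\beta$, where $\tilde\beta$ minimizes $S_1+S_2$ over $M=\{b\in B:d(b)=\eps\}$.
\item[(3)] Generate data from \eqref{model} with parameter $\bar\beta$ and independent $\Nc(0,\hat\sigma_\ell^2)$ errors, and compute their least squares estimator $\hat\beta^*$ as in step (1). Let $\hat q_\alpha$ be the $\alpha$-quantile of $d(\hat\beta^*)$ given the original data. Reject $H_0$ if $\hat d<\hat q_\alpha$.
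\end{itemize}
\end{algorithm}

For the test to be defined, minimizers are chosen by fixed measurable rules, and $M$ must be non-empty if $\tilde\beta$ is called for. As in the original theorems, $\hat q_\alpha$ is the exact bootstrap quantile and not a Monte Carlo approximation. A subscript $2$ or $\infty$ on $\hat d$ and $\hat q_\alpha$ indicates the distance used.

To describe the limits, write $\nabla$ for the gradient with respect to the parameter and set
\begin{equation}\label{Sigma}
\Sigma_\ell=\frac1{\sigma_\ell^2}\sum_{i=1}^{k_\ell}\zeta_{\ell,i}\nabla m_\ell(x_{\ell,i},\beta_\ell)\nabla m_\ell(x_{\ell,i},\beta_\ell)^T,\qquad
V=\operatorname{diag}(\lambda_1\Sigma_1^{-1},\lambda_2\Sigma_2^{-1}).
\end{equation}
Throughout, $W\sim\Nc(0,V)$, $g(x)=\nabla\Delta(x,\beta)$ and $G(x)=g(x)^TW$.

\section{Testing with the $L^2$-distance}\label{sec3}

We begin with the smooth case, which corresponds to Theorems 3.1 and 3.4 of \citet{dette2018}. Let $\sigma_{d_2}^2$ be the variance of $2\int_\Xc\Delta(x,\beta)G(x)\,dx$.

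\begin{theorem}\label{thmL2}
Under Assumptions \ref{A1}--\ref{A4} in the Appendix, $\sqrt n(\hat d_2-d_2(\beta))\dn\Nc(0,\sigma_{d_2}^2)$, and the following statements hold.
\begin{itemize}
\item[(1)] If $\sigma_{d_2}^2>0$ and $\alpha\in(0,1/2)$, then $\PP(\hat d_2<\hat q_{\alpha,2})$ tends to $0$ if $d_2(\beta)>\eps$ and to $\alpha$ if $d_2(\beta)=\eps$.
\item[(2)] If $d_2(\beta)<\eps$ and $\alpha\in(0,1)$, then $\PP(\hat d_2<\hat q_{\alpha,2})\to1$.
\end{itemize}
\end{theorem}

\section{Testing with the maximal deviation}\label{sec4}

Let $\Ec^\pm=\{x\in\Xc:\Delta(x,\beta)=\pm d_\infty(\beta)\}$ and $\Ec=\Ec^+\cup\Ec^-$. With $\max\emptyset=-\infty$, define
\[
\Zc=\max\Big\{\max_{x\in\Ec^+}G(x),\ \max_{x\in\Ec^-}(-G(x))\Big\}.
\]
The next two results correspond to Theorems 4.1 and 4.2 of \citet{dette2018}. The second is the main theorem.

\begin{theorem}\label{thmlimit}
Under Assumptions \ref{A1}--\ref{A4}, $\sqrt n(\hat d_\infty-d_\infty(\beta))\dn\Zc$.
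\end{theorem}

\begin{theorem}\label{thmmain}
Let Assumptions \ref{A1}--\ref{A4} hold and let $\alpha\in(0,1)$.
\begin{itemize}
\item[(1)] If $\Ec=\{x_0\}$, $\operatorname{Var}G(x_0)>0$ and $\alpha<1/2$, then
\[
\lim_{n\to\infty}\PP(\hat d_\infty<\hat q_{\alpha,\infty})=
\begin{cases}0&\text{if }d_\infty(\beta)>\eps,\\ \alpha&\text{if }d_\infty(\beta)=\eps.\end{cases}
\]
\item[(2)] If $d_\infty(\beta)\ge\eps$ and the $\alpha$-quantile of $\Zc$ is negative, then
\[
\limsup_{n\to\infty}\PP(\hat d_\infty<\hat q_{\alpha,\infty})\le\alpha ,
\]
and the probability tends to $0$ if $d_\infty(\beta)>\eps$.
\item[(3)] If $d_\infty(\beta)<\eps$, then $\PP(\hat d_\infty<\hat q_{\alpha,\infty})\to1$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem}\mbox{}\\
(a) The original version of part (2) also assumes that the distribution function of $\Zc$ is continuous at its $\alpha$-quantile. By Lemma \ref{lemF} this is automatic. Moreover, we need only one derivative of the regression functions instead of two.

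(b) We spell out two conditions that \citet{dette2018} use without listing them. The first is that $\beta$ is an interior point of $B$, which underlies their linearization of the least squares estimator. The second is the positive variance in part (1) of Theorems \ref{thmL2} and \ref{thmmain}. Their proofs divide by the corresponding standard deviations, and Section \ref{sec5} shows that both statements are false without this condition. In Theorem \ref{thmmain} it means $g(x_0)\ne0$, which holds whenever one of the models has an intercept parameter.
\end{remark}

\section{Two examples with vanishing variance}\label{sec5}

In both examples each group has the single design point $x=1$, the errors are standard normal, $n_1=n_2$, $B_1=B_2=[-1/4,1/4]$ and $\beta=0$. We will have $m_\ell(1,b_\ell)=b_\ell$. Thus $\hat\beta_\ell$ is the sample mean truncated to $B_\ell$, and Assumptions \ref{A1}--\ref{A4} hold. Let $\alpha\in(0,1/2)$ and $u=\Phi^{-1}(1/2+\alpha)$, where $\Phi$ is the standard normal distribution function.

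\begin{example}[maximal deviation]
Take $\Xc=[0,1]$, $m_1(x,b_1)=(1-x)(1+b_1^2)+b_1x$ and $m_2(x,b_2)=b_2x$. Then $d_\infty(b)=1+b_1^2$, $\Ec=\{0\}$ and $G(0)=0$. For $\eps\le1$ the null hypothesis holds, and always $\bar\beta=\hat\beta$. The test rejects exactly when the conditional probability of $|\hat\beta_1^*|\le|\hat\beta_1|$ is less than $\alpha$. On the event $|\hat\beta_1|<1/4$ this probability equals $\Phi(2\sqrt{n_1}|\hat\beta_1|/\hat\sigma_1)-1/2$. Since $\sqrt{n_1}\hat\beta_1/\hat\sigma_1\dn\Nc(0,1)$, the rejection probability tends to
\begin{equation}\label{bad}
2\Phi(u/2)-1>\alpha ,
\end{equation}
where the inequality follows from the strict concavity of $\Phi$ on $[0,\infty)$. So the limit is not $\alpha$ on the boundary ($\eps=1$) and not $0$ in the interior ($\eps<1$).
\end{example}

\begin{example}[$L^2$-distance]
Take $\Xc=[-1,1]$, $m_1(x,b_1)=1+b_1x$ and $m_2(x,b_2)=b_2x$. Then $d_2(b)=2+\frac23(b_1-b_2)^2$ and $\sigma_{d_2}^2=0$. For $\eps\le2$ we again have $\bar\beta=\hat\beta$. The conditional probability of $d_2(\hat\beta^*)\le\hat d_2$ is $\Phi(2|N_n|)-1/2+o_\PP(1)$, where $N_n=\sqrt{n_1/2}\,(\hat\beta_1-\hat\beta_2)\dn\Nc(0,1)$. Hence the rejection probability has the same limit \eqref{bad}.
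\end{example}

\section{Appendix: Assumptions and proofs}\label{sec6}

Apart from the points noted in Remark \ref{rem}, the assumptions are those of \citet{dette2018}. The Euclidean norm is denoted by $|\cdot|$.

\begin{assumption}\label{A1}
The errors are independent. Within group $\ell$ they have a fixed common distribution with mean $0$ and variance $\sigma_\ell^2\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{A2}
The sets $\Xc$, $B_1$, $B_2$ are compact subsets of Euclidean spaces, and $\beta$ is an interior point of $B$. The design points are fixed and \eqref{design} holds.
\end{assumption}

\begin{assumption}\label{A3}
The function $m_\ell$ is continuous on $\Xc\times B_\ell$. Its gradient $\nabla m_\ell$ exists and is continuous on $\Xc\times U_\ell$ for a neighbourhood $U_\ell$ of $\beta_\ell$. The matrices $\Sigma_\ell$ in \eqref{Sigma} are non-singular.
\end{assumption}

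\begin{assumption}\label{A4}
For $\ell=1,2$ and every $\delta>0$,
\[
\liminf_{n\to\infty}\ \inf_{a,b\in B_\ell,\ |a-b|\ge\delta}\ \sum_{i=1}^{k_\ell}\frac{n_{\ell,i}}{n_\ell}\big(m_\ell(x_{\ell,i},a)-m_\ell(x_{\ell,i},b)\big)^2>0 .
\]
\end{assumption}

We prove three lemmas, concerning the estimator, the distance and the limit law, and then deduce all theorems together.

\paragraph{The estimator.}
Let $\bar Y_{\ell,i}$ be the mean of the observations in cell $(\ell,i)$, and define vectors in $\mathbb R^{k_1+k_2}$ by
\[
y_n=\big(\sqrt{n_{\ell,i}/n_\ell}\ \bar Y_{\ell,i}\big)_{\ell,i},\qquad
\mu_n(b)=\big(\sqrt{n_{\ell,i}/n_\ell}\ m_\ell(x_{\ell,i},b_\ell)\big)_{\ell,i}.
\]
Up to a term not depending on $b$, the criterion $S_1+S_2$ equals $|y_n-\mu_n(b)|^2$. We consider two kinds of data: the original sample, for which we put $a_n=\beta$, and a sample from \eqref{model} with a deterministic parameter $a_n\in B$ and normal errors whose deterministic standard deviations $\tau_n=(\tau_{n,1},\tau_{n,2})$ tend to $\sigma$. In both cases
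\begin{equation}\label{data}
\xi_n:=\sqrt n\,(y_n-\mu_n(a_n))\dn\Nc(0,D),\qquad D=\operatorname{diag}(\lambda_1\sigma_1^2I_{k_1},\lambda_2\sigma_2^2I_{k_2}).
\end{equation}
In the first case this is the central limit theorem in each cell, and in the second $\xi_n$ is exactly normal.

\begin{lemma}\label{lemLS}
Suppose that \eqref{data} holds and that $b_n$ minimizes $|y_n-\mu_n(b)|$ over a subset of $B$ containing $a_n$. Then $b_n-a_n\pn0$. If the subset is $B$ and $a_n\to\beta$, then $\sqrt n(b_n-a_n)\dn W$.
\end{lemma}

\begin{proof}
Since $b_n$ fits at least as well as $a_n$, the triangle inequality gives
\begin{equation}\label{basic}
|\mu_n(b_n)-\mu_n(a_n)|\le2|y_n-\mu_n(a_n)|\pn0 ,
\end{equation}
and Assumption \ref{A4} yields the first claim.

For the second, let $J_n(b)$ be the Jacobian of $\mu_n$ and $J=\lim J_n(\beta)$. With probability tending to one, $a_n$ and $b_n$ lie in a fixed open ball around $\beta$ contained in $B\cap(U_1\times U_2)$. Then $J_n(b_n)^T(y_n-\mu_n(b_n))=0$, that is,
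\[
J_n(b_n)^T\bar J_n\,\sqrt n(b_n-a_n)=J_n(b_n)^T\xi_n,\qquad \bar J_n=\int_0^1J_n(a_n+t(b_n-a_n))\,dt .
\]
Both $J_n(b_n)$ and $\bar J_n$ tend to $J$ in probability. Moreover, $J^TJ$ and $J^TDJ$ are block diagonal with blocks $\sigma_\ell^2\Sigma_\ell$ and $\lambda_\ell\sigma_\ell^4\Sigma_\ell$, respectively. By Slutsky's lemma, $\sqrt n(b_n-a_n)$ has a centered normal limit with covariance $(J^TJ)^{-1}J^TDJ(J^TJ)^{-1}=V$.
\end{proof}

\paragraph{The distance.}
Both distances are continuous, hence uniformly continuous, on $B$. Note that $d_\infty(b)$ is the maximum of $s\Delta(x,b)$ over $(x,s)\in\Xc\times\{-1,1\}$. Let $A$ be the set of maximizing pairs for $b=\beta$, and put
\[
L(h)=\max_{(x,s)\in A}s\,g(x)^Th\quad\text{if }d=d_\infty,\qquad
L(h)=2\int_\Xc\Delta(x,\beta)\,g(x)^Th\,dx\quad\text{if }d=d_2 .
\]
In both cases $L$ is continuous and $L(ch)=cL(h)$ for $c\ge0$. For $d=d_\infty$ we have $L(W)=\Zc$, and for $d=d_2$ we have $L(W)\sim\Nc(0,\sigma_{d_2}^2)$.

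\begin{lemma}\label{lemd}
As $a,b\to\beta$,
\begin{equation}\label{incr}
d(b)-d(a)\le L(b-a)+o(|b-a|).
\end{equation}
If $a=\beta$ or if $L$ is linear, then \eqref{incr} holds with equality.
\end{lemma}

\begin{proof}
The function $d_2$ is continuously differentiable near $\beta$ with derivative $L$ at $\beta$, so the mean value theorem gives equality. Now let $d=d_\infty$. The mean value theorem and Assumption \ref{A3} give, uniformly on the compact set $\Xc$,
\[
\Delta(x,b)-\Delta(x,a)=g(x)^T(b-a)+o(|b-a|).
\]
Choose $(x_b,s_b)$ with $d(b)=s_b\Delta(x_b,b)$. By continuity, every accumulation point of these pairs as $b\to\beta$ lies in $A$. By compactness, the distance from $s_bg(x_b)$ to $\{sg(x):(x,s)\in A\}$ therefore tends to $0$. Since $d(a)\ge s_b\Delta(x_b,a)$, we obtain
\[
d(b)-d(a)\le s_b\big(\Delta(x_b,b)-\Delta(x_b,a)\big)\le L(b-a)+o(|b-a|).
\]
If $L$ is linear, the reverse inequality follows by exchanging $a$ and $b$. If $a=\beta$, it follows from
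\[
d(b)-d(\beta)\ge\max_{(x,s)\in A}s\big(\Delta(x,b)-\Delta(x,\beta)\big)=L(b-\beta)+o(|b-\beta|).\qedhere
\]
\end{proof}

\paragraph{The limit law.}
Let $F$ be the distribution function of $L(W)$ and $q$ its $\alpha$-quantile, where $\alpha\in(0,1)$.

\begin{lemma}\label{lemF}
If $q<0$, then $F$ is continuous and strictly increasing on $(-\infty,0)$. In particular, $F(q)=\alpha$.
\end{lemma}

\begin{proof}
The length $R$ of the standard normal vector $V^{-1/2}W$ is independent of its direction. By homogeneity, $L(W)=RC$ with $C=L(W/R)$ independent of $R$. Hence, for $t<0$,
\[
F(t)=\mathbb E\big[H(t/C);\ C<0\big],\qquad H(r)=\PP(R\ge r).
\]
The function $H$ is bounded, continuous and strictly decreasing on $(0,\infty)$, and $\PP(C<0)\ge F(q)\ge\alpha>0$. Both properties of $F$ follow.
\end{proof}

\paragraph{Proof of Theorems \ref{thmL2}, \ref{thmlimit} and \ref{thmmain}:}\mbox{}

\emph{Step 1: the original sample.}
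Lemma \ref{lemLS} with $a_n=\beta$ gives $\sqrt n(\hat\beta-\beta)\dn W$. By Lemma \ref{lemd} with $a=\beta$,
\begin{equation}\label{lim}
\sqrt n(\hat d-d(\beta))=L(\sqrt n(\hat\beta-\beta))+o_\PP(1)\dn L(W).
\end{equation}
This proves Theorem \ref{thmlimit} and the first assertion of Theorem \ref{thmL2}. By the triangle inequality, $\hat\sigma_\ell$ differs from $(n_\ell^{-1}\sum_{i,j}\eta_{\ell,i,j}^2)^{1/2}$ by at most $|\mu_n(\hat\beta)-\mu_n(\beta)|$. Thus $\hat\sigma\pn\sigma$, by \eqref{basic} and the law of large numbers.

Under $H_0$ we also have $\bar\beta\pn\beta$. Indeed, if $d(\beta)>\eps$, then $\PP(\bar\beta=\hat\beta)\to1$. If $d(\beta)=\eps$, then $\beta\in M$, so the first claim of Lemma \ref{lemLS} applies to $\tilde\beta$ as well as to $\hat\beta$.

\emph{Step 2: the bootstrap quantile.}
Let $b_n^*$ be the least squares estimator for a sample from \eqref{model} with parameter $a\in B$ and normal errors with standard deviations $\tau$. Let $Q_n(a,\tau)$ be the $\alpha$-quantile of $\sqrt n(d(b_n^*)-d(a))$. This is a deterministic function. With $\hat Q_n=Q_n(\bar\beta,\hat\sigma)$, Algorithm \ref{alg} gives
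\begin{equation}\label{crit}
\hat q_\alpha=d(\bar\beta)+\hat Q_n/\sqrt n=\max\{\hat d,\eps\}+\hat Q_n/\sqrt n .
\end{equation}
Take deterministic sequences $a_n\in B$ and $\tau_n\to\sigma$. Lemma \ref{lemLS} and the uniform continuity of $d$ show that $d(b_n^*)-d(a_n)\pn0$, so
\begin{equation}\label{Q0}
Q_n(a_n,\tau_n)/\sqrt n\to0 .
\end{equation}
Suppose in addition that $a_n\to\beta$ and $q<0$. Lemmas \ref{lemLS} and \ref{lemd} give
\begin{equation}\label{dom}
\sqrt n(d(b_n^*)-d(a_n))\le L(\sqrt n(b_n^*-a_n))+o_\PP(1)\dn L(W).
\end{equation}
For $t\in(q,0)$, the probability that the left side is at most $t$ thus has limit inferior at least $F(t)>\alpha$, by Lemma \ref{lemF}. If $L$ is linear, \eqref{dom} is an equality, and for $t<q$ this probability tends to $F(t)<\alpha$. Consequently,
\begin{equation}\label{Q1}
\limsup_{n\to\infty}Q_n(a_n,\tau_n)\le q,\qquad\text{and}\qquad Q_n(a_n,\tau_n)\to q\ \text{ if $L$ is linear.}
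\end{equation}

These statements also hold along any subsequence of designs. By Step 1, every subsequence has a further subsequence along which $\hat\sigma\to\sigma$, and under $H_0$ also $\bar\beta\to\beta$, almost surely. Apply \eqref{Q0} and \eqref{Q1} to each such realization of $(\bar\beta,\hat\sigma)$. The subsequence criterion for convergence in probability shows that $\hat Q_n/\sqrt n\pn0$ in all cases, and that under $H_0$ with $q<0$
\begin{equation}\label{Q2}
\hat Q_n\le q+o_\PP(1),\qquad\text{with equality if $L$ is linear.}
\end{equation}

\emph{Step 3: the rejection probability.}
If $d(\beta)<\eps$, then $\hat d\pn d(\beta)$, while $\hat q_\alpha\pn\eps$ by \eqref{crit}. This proves Theorem \ref{thmmain}(3) and Theorem \ref{thmL2}(2).

Now let $d(\beta)\ge\eps$ and $q<0$, and put $T_n=\sqrt n(\hat d-\eps)$. By \eqref{crit}, the test rejects if and only if $\min\{T_n,0\}<\hat Q_n$. By \eqref{Q2}, $\PP(\hat Q_n<0)\to1$, and so
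\[
\PP(\hat d<\hat q_\alpha)=\PP(T_n<\hat Q_n)+o(1).
\]
If $d(\beta)>\eps$, then $T_n\pn\infty$ and the right side tends to $0$. If $d(\beta)=\eps$, then $T_n\dn L(W)$ by \eqref{lim}. By \eqref{Q2}, Slutsky's lemma and Lemma \ref{lemF}, the right side then has limit superior at most $F(q)=\alpha$, and it converges to $\alpha$ if $L$ is linear. In particular, Theorem \ref{thmmain}(2) holds.

In Theorem \ref{thmmain}(1) we have $\Ec=\{x_0\}$ and $d_\infty(\beta)\ge\eps>0$, so $A$ is a single pair and $L$ is linear. In Theorem \ref{thmL2}(1), $L$ is linear by definition. In both cases $L(W)$ is centered normal with positive variance, so $q<0$ for $\alpha<1/2$. The preceding paragraph now gives these two remaining statements. \hfill$\Box$

\end{document}
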